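# Increase-Only, Order-Preserving Updates Need $\tilde\Omega(\epsilon^{-2})$ Iterations on Packing LPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the parallel algorithm of Mahoney, Rao, Wang and Zhang for mixed packing and covering LPs can gain from a better update rule. We keep its starting point and its soft-max gradients. We allow every rule that only increases variables and never gives a larger multiplier to a variable with a worse gradient ratio, together with any non-negative momentum. Steps may be arbitrarily long and may be chosen with full knowledge of the LP.

We construct an explicit packing LP with $n$ constraints and $\mathrm{poly}(n)$ variables, where $n\ge\mathrm{poly}(1/\epsilon)$, on which every such rule needs
$$\Omega\left(\frac{\log^2 n}{\epsilon^2\log(\epsilon^{-1}\log n)}\right)$$
iterations in exact arithmetic. The original rule takes $O(\epsilon^{-2}\log^2 n)$ iterations on packing LPs of this size. So within this class, which includes line search, its bound for packing is nearly optimal, and the $\tilde O(\epsilon^{-2})$ bound that its authors conjectured for mixed LPs cannot be beaten. If each step is limited to a factor $1+\epsilon^2/\ln n$, the lower bound becomes $\Omega(\epsilon^{-3}\log^2n)$. If phases are imposed as well, it becomes $\Omega(\epsilon^{-4}\log^3 n)$ on an extended instance.

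**Keywords and phrases** Packing and covering, Multiplicative weights, Lower bound, Line search

## 1 Introduction

A mixed packing and covering LP asks for $x\ge0$ with $Px\le\mathbf 1$ and $Cx\ge\mathbf 1$, where $P$ and $C$ are non-negative. Several width-independent parallel solvers for such LPs share one plan. They start from a small vector $x$, weight the constraints exponentially in their current values, and repeatedly increase the variables that look cheap under these weights. The solvers differ mainly in how much each cheap variable is increased, and changes to this choice have saved whole powers of $1/\epsilon$. This paper determines where such savings end.

Our hard instances are pure packing LPs, that is, mixed LPs with a single covering row $C=c\mathbf 1^T$. There are $m$ variables and $n$ constraints in total, and we write $|x|=\mathbf 1^Tx$. We use the feasibility problem of [12]. An instance is *feasible* if there is an $x^*\ge0$ with
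$$c|x^*|=1,\qquad Px^*\le(1-10\epsilon)\mathbf 1. \tag{1}$$
A *solution* is an $x\ge0$ with
$$0<\max Px\le(1+\epsilon)\,c|x|. \tag{2}$$

### 1.1 Previous work

Luby and Nisan [10] solved pure packing and covering LPs in $\tilde O(\epsilon^{-4})$ iterations, and Young [14, 15] obtained that bound for mixed LPs. These algorithms work in phases. Allen-Zhu and Orecchia [3] reached $\tilde O(\epsilon^{-3})$ for pure LPs by letting each variable's step depend on its gradient.

Mahoney, Rao, Wang and Zhang [12] put such steps into Young's algorithm and removed its phases. They proved $\tilde O(\epsilon^{-3})$ for mixed LPs and $\tilde O(\epsilon^{-2})$ for pure ones. In their Section 2.1 they suggest that $\epsilon^{-2}$ is the true behavior of gradient-driven variants of Young's algorithm. Ju et al. [7] added a line search to the algorithm of [12]. In their experiments it cuts the iteration count by up to three orders of magnitude, but the proven bound is unchanged.

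Diakonikolas and Kornowski [5] recently solved pure LPs in $\tilde O(1/\epsilon)$ iterations with a mirror-prox method on a different objective. They also showed that deterministic algorithms need $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ matrix-vector products. To our knowledge, this is the strongest published lower bound that applies to the algorithms of [7, 12]. It leaves open whether a better step rule brings them to $\tilde O(1/\epsilon)$. The $\epsilon^{-2}$ lower bound of Klein and Young [8] concerns Dantzig–Wolfe methods and rests on the support size of solutions, so it does not apply when all variables move at once. Kyng, Wang and Zhang [9] give a conditional lower bound with a much smaller exponent.

In Euclidean smooth convex optimization, step sizes alone do improve the convergence exponent [4], within limits that are known for predetermined schedules [11]. For relatively smooth functions, there are black-box lower bounds against acceleration [1, 6]. Those bounds concern general classes of convex functions and not LPs.

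Two features of our argument have precedents. Confining the iterates to combinations of past directions, and then forcing them along a chain, is the classical method for first-order lower bounds [13]. Bounding all admissible trajectories on one explicit LP, however the steps are computed, was done for interior point methods in [2].

### 1.2 Our results

At a point $x^{(t)}$, the weights, gradient and gradient ratios of [12] are
$$y^{(t)}=\exp(Px^{(t)}),\qquad a^{(t)}=\frac{P^Ty^{(t)}}{\mathbf 1^Ty^{(t)}},\qquad r_i^{(t)}=\frac{a_i^{(t)}}{c}.$$

▶ **Definition 1.** An *ordered run* is a sequence that starts at $x_i^{(0)}=1/(m\|P_{:,i}\|_\infty)$ and satisfies
$$x_i^{(t+1)}=x_i^{(t)}+\sum_{s=0}^{t}\psi_{t,s}\big(r_i^{(s)}\big)\,x_i^{(s)}\qquad\text{for all } i, \tag{3}$$
where each $\psi_{t,s}:[0,\infty)\to[0,\infty)$ is a non-increasing function.

The functions $\psi_{t,s}$ may be discontinuous and arbitrarily large, and they may depend on the whole instance. No potential function is required to decrease, and the iterates need not be bounded.

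Algorithm 1 of [12] is an ordered run. Let $K=10\ln n/\epsilon$ and $\alpha=1/K$. The algorithm uses only the term $s=t$, with $\psi_{t,t}=\alpha\Delta$, where
$$\Delta(r)=\begin{cases}(1-r)/2&\text{if } r\le 1-\epsilon/50,\\0&\text{otherwise.}\end{cases} \tag{4}$$
Definition 1 also covers the following changes to it:

- choosing $\alpha$ afresh in each iteration, as the line search of [7] does;
- multiplying all variables below a threshold by a common factor, as in [14];
- sharpening the exponential weights, which amounts to scaling $x$ up;
- adding heavy-ball momentum with non-negative coefficients, or searching over the cone of all earlier update directions.

Our main result, Theorem 9, gives a single feasible instance that is hard for all ordered runs. The table also lists its two refinements. In every row, $\log m=\Theta(\log n)$ and $n$ is at least a fixed power of $1/\epsilon$.

| Ordered runs | Iterations needed | Where |
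|---|---|---|
| unrestricted | $\Omega\big(\epsilon^{-2}\log^2n/\log(\epsilon^{-1}\log n)\big)$ | Theorem 9 |
| multipliers at most $1+\epsilon/\ln n$ | $\Omega(\epsilon^{-2}\log^2 n)$ | Theorem 10 |
| multipliers at most $1+\epsilon^2/\ln n$ | $\Omega(\epsilon^{-3}\log^2 n)$ | Theorem 10 |
| the same, with phases (Definition 3) | $\Omega(\epsilon^{-4}\log^3 n)$ | Theorem 11 |

By Appendix A, the first row is tight up to the factor $\log(\epsilon^{-1}\log n)$, and the next two are tight up to constants. In particular, the algorithm of [12] takes $\Theta(\epsilon^{-2}\log^2n)$ iterations on our instance. The last row matches the bound given by the phase analysis of [14].

Thus, on packing LPs, dropping the phases saves one factor of $1/\epsilon$ and lengthening the steps saves another. No further change within Definition 1 saves a third.

## 2 Technical overview

The instance is built around fractional matching on a path with $k=\Theta(1/\epsilon)$ links. The starting point puts nearly all its mass on a matching $D_1,\dots,D_k$ that is slightly too small. The better solution uses the other edges $G_0,\dots,G_k$.

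While the $G$-edges near it are light, $G_j$ is never cheaper than both of its neighbors $D_j$ and $D_{j+1}$. In an ordered run, its growth factor is then at most the product of theirs. So it stays light even if long steps make the $D$-edges oscillate. The edges $G_j$ must therefore be raised one after another, which accounts for a factor $1/\epsilon$.

For the second factor, we make each $G_j$ slow to raise. It consists of one useful variable and a long list of decoys. A small bias ranks each decoy ahead of the next, and ranks the useful variable last. Each decoy also has a private *guard* constraint that keeps its value small. The useful variable cannot overtake the decoys until their guards have shown up in the gradient.

The guard values decrease geometrically along the list, and exponential weights only register constraints near the maximum. Once that maximum exceeds about $\log n/\epsilon$, one iteration can expose only a $\tilde O(\epsilon/\log^2 n)$ fraction of the list. A longer step does not expose more, because the first remaining guard then rises to the top and hides the later ones.

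Finally, a run might try to clear the decoys while all constraints are still small. We prevent this with many copies of *mask* constraints. They hold almost all the weight until the maximum reaches about $\log n/\epsilon$, and under them no $G_j$ is cheaper than all its neighbors.

### 2.1 Remarks

Some restriction on the algorithm is unavoidable, in view of [5]. Our bounds do not cover methods that decrease variables, or methods that use per-variable information to override the order of the gradients.

The order condition cannot simply be dropped. Appendix B shows that a run that knows $x^*$, and increases only variables selected by (4), can finish in $O(1/\epsilon)$ iterations if it may ignore their order.

Our lower bounds hold for mixed LPs because packing is a special case. We prove no new upper bound for mixed LPs and no lower bound for pure covering LPs.

## 3 Lower Bound for Ordered Runs

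### 3.1 Preliminaries

Let $g_i^{(t)}=x_i^{(t)}/x_i^{(0)}\ge1$ be the growth factor of variable $i$. Apart from the starting point and the fact that $x^{(t)}$ never decreases, the next lemma is all that we use about Definition 1.

▶ **Lemma 1.** *In an ordered run:*

*(a) If $a_i^{(s)}\ge a_{i'}^{(s)}$ for all $s<t$, then $g_i^{(t)}\le g_{i'}^{(t)}$.*

*(b) If $a_i^{(s)}\ge\min\{a_{i'}^{(s)},a_{i''}^{(s)}\}$ for all $s<t$, then $g_i^{(t)}\le g_{i'}^{(t)}g_{i''}^{(t)}$.*

**Proof.** Summing (3) gives
$$g_i^{(t)}=1+\sum_{s<t}\Psi_{t,s}(r_i^{(s)})\,g_i^{(s)},\qquad\text{where }\Psi_{t,s}=\sum_{t'=s}^{t-1}\psi_{t',s}.$$
Each $\Psi_{t,s}$ is non-negative, non-increasing in its argument, and non-decreasing in $t$. Part (a) follows by induction on $t$.

For (b), we again use induction. Put $u_s=\Psi_{t,s}(r_{i'}^{(s)})g_{i'}^{(s)}$ and $v_s=\Psi_{t,s}(r_{i''}^{(s)})g_{i''}^{(s)}$. Monotonicity in $t$ gives
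$$g_{i'}^{(s)}\le1+\sum_{s'<s}u_{s'},\qquad g_{i''}^{(s)}\le1+\sum_{s'<s}v_{s'}.$$
The hypothesis gives $\Psi_{t,s}(r_i^{(s)})\le\Psi_{t,s}(r_{i'}^{(s)})+\Psi_{t,s}(r_{i''}^{(s)})$, and induction gives $g_i^{(s)}\le g_{i'}^{(s)}g_{i''}^{(s)}$ for $s<t$. Hence
$$
\begin{aligned}
g_i^{(t)}&\le1+\sum_{s<t}\big(u_sg_{i''}^{(s)}+v_sg_{i'}^{(s)}\big)\\
&\le1+\sum_su_s+\sum_sv_s+\sum_{s\ne s'}u_sv_{s'}\\
&\le\Big(1+\sum_su_s\Big)\Big(1+\sum_sv_s\Big)=g_{i'}^{(t)}g_{i''}^{(t)}.\qquad ◀
\end{aligned}
$$

Identical columns of $P$ have equal gradients and equal growth factors throughout a run. We therefore treat a set of identical columns as one variable, whose value is the sum of theirs. The number of copies only serves to set its starting value.

### 3.2 The instance

Fix $0<\epsilon\le10^{-3}$ and an integer $M\ge\epsilon^{-400}$. Set
$$L=\ln M,\qquad R=\lceil L/\epsilon\rceil,\qquad k=\Big\lfloor\frac1{100\epsilon}\Big\rfloor,\qquad q=\Big\lfloor\frac{kL^2}{40\ln R}\Big\rfloor,$$
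$$J=qR^2,\qquad H_0=kL,\qquad H_1=R^2H_0,\qquad W=R^{14},\qquad\eta=R^{-6}.$$
Since $\ln R\le\ln(2L)+\ln(1/\epsilon)\le L/200+L/400$, we have $M\ge R^{80}$. We will also use
$$k\ge10,\qquad kL\le \frac R{100},\qquad kL\le q\le \frac{R^2}{100},\qquad J\le \frac{R^4}{100},\qquad H_1\le \frac{R^3}{100}.$$

**Variables.** There are *heavy* variables $D_1,\dots,D_k$ with values $d_1,\dots,d_k$. Each has $M^2$ copies.

There are also *groups* $G_0,\dots,G_k$. Group $G_j$ has members $(j,v)$ for $0\le v\le J+1$, with values $x_{j,v}$ and total value $X_j$. The members with $v\le J$ are *decoys*, and $(j,J+1)$ is *useful*. Member $(j,v)$ has $\mu_v$ copies, where
$$\mu_{J+1}=1,\qquad\mu_J=W,\qquad\mu_v=\lceil e^{L/J}\mu_{v+1}\rceil\quad(v<J).$$
The *neighbors* of $G_j$ are those of $D_j,D_{j+1}$ that exist.

**Constraints.** Let $\kappa=2k/(2k+1)$. Let $\theta_j=j/(2k)$ for $0\le j<k$, and let $\theta_k=1$. We define a matrix $A$ by listing its rows as linear forms.

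| Row | Value | Range |
|---|---|---|
| $U_j$ | $d_j+X_{j-1}$ | $1\le j\le k$ |
| $V_j$ | $d_j+X_j$ | $1\le j<k$ |
| $V_k$ | $d_k+2X_k$ | |
| mask $j$, repeated $M$ times | $\kappa\big(d_j+(1-\theta_{j-1})X_{j-1}+\theta_jX_j\big)$ | $1\le j\le k$ |
| guard $(j,v)$ | $Wx_{j,v}$ | $0\le j\le k,\ 0\le v\le J$ |

The bias vector $\beta$ is $0$ on heavy variables and $(v+1)\eta$ on member $(j,v)$. The instance $\mathcal I(\epsilon,M)$ is given by
$$P=A+\mathbf 1\beta^T,\qquad c=\frac1{(1+\epsilon)(k+1/3)}.$$

**Size and starting point.** We have $\mu_0\le We^L(1+1/W)^J\le2WM$. So each group has at most $R^{18}M$ columns, and
$$kM^2\le m\le2kM^2,\qquad M\le n\le M^2. \tag{5}$$

The largest entry of a column of $P$ is $1$ for a heavy variable, $W+(v+1)\eta$ for decoy $(j,v)$, and at least $1$ for a useful variable. Consequently
$$d_j^{(0)}\ge\frac1{2k},\qquad X_j^{(0)}\le\frac{2M(J+1)+1}{m}\le\frac{R^4}{M}, \tag{6}$$
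and
$$x^{(0)}_{j,v+1}\le e^{-L/J}x^{(0)}_{j,v}\quad(v<J),\qquad x^{(0)}_{j,J+1}\le\frac1m\le2x^{(0)}_{j,J}. \tag{7}$$

**Gradients.** The bias adds the same amount to every row. So the normalized weights and the gradient are
$$\bar y=\frac{\exp(Ax)}{Z},\qquad Z=\mathbf 1^T\exp(Ax),\qquad a=A^T\bar y+\beta.$$
From now on, the *value* of a row means its value in $A$, and its *weight* means its entry of $\bar y$. The *height* of $x$ is $h(x)=\max Ax$. Note that $Z\ge M$ and $Z\ge e^{h(x)}$.

The members of a group differ only in their guards and biases, and $\eta/W=R^{-20}$. Hence, for $0\le v\le J$,
$$\text{guard }(j,v)\text{ has weight at most }R^{-20}\quad\Longrightarrow\quad a_{j,v}\le a_{j,v+1}. \tag{8}$$

### 3.3 Solutions of the instance

We first check that the useful variables satisfy (1).

▶ **Lemma 2.** *$\mathcal I(\epsilon,M)$ is feasible.*

**Proof.** Let $\hat x$ give value $1$ to the useful members of $G_0,\dots,G_{k-1}$, value $1/2$ to the useful member of $G_k$, and value $0$ to all other variables. Then $|\hat x|=k+1/2$. Each $U_j$ and $V_j$ has value $1$, each mask has value $\kappa(1+\frac1{2k})=1$, and each guard has value $0$. Also $\beta^T\hat x\le(J+2)\eta(k+1)\le1/R\le\epsilon$.

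Put $x^*=\hat x/(c|\hat x|)$. Since $6k+3\le1/(15\epsilon)$,
$$\max Px^*\le(1+\epsilon)^2\,\frac{k+1/3}{k+1/2}=(1+\epsilon)^2\Big(1-\frac1{6k+3}\Big)\le1-10\epsilon.\qquad ◀$$

Next we show that, in any solution, the last useful variable must have outgrown its decoys.

▶ **Lemma 3.** *Let $x\ge0$ satisfy $x_{j,J+1}\le2x_{j,J}$. Then $X_j\le R^{-10}h(x)$. If this holds for $j=k$, then $x$ is not a solution.*

**Proof.** Write $h=h(x)$. By its guard, each decoy has value at most $h/W$. So $X_j\le(J+3)h/W\le R^{-10}h$.

The rows $U_1,\dots,U_k$ sum to $|x|-X_k$. For $j=k$ we therefore get $|x|\le kh+X_k\le(k+1/4)h$. If $x\neq0$, then
$$(1+\epsilon)c|x|=\frac{|x|}{k+1/3}<h\le\max Px.\qquad ◀$$

### 3.4 Analysis of a run

Fix an ordered run on $\mathcal I(\epsilon,M)$. Its heights $h_t=h(x^{(t)})$ are non-decreasing. We track two properties of the history of each group.

▶ **Definition 2.** Let $0\le u\le J$. Group $G_j$ is *sorted from $u$ at time $t$* if
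$$a^{(s)}_{j,u}\le a^{(s)}_{j,u+1}\le\dots\le a^{(s)}_{j,J+1}\qquad\text{for all }s<t.$$
It is *dormant at time $t$* if it is sorted from $0$ at time $t$ and, for every $s<t$, some neighbor $D$ of $G_j$ has $a_D^{(s)}\le a^{(s)}_{j,0}$.

All groups are dormant at time $0$. A group that is sorted from $u$ is also sorted from every larger index up to $J$. Both properties keep a group light.

▶ **Lemma 4.** *If $G_j$ is sorted from $J$ at time $t$, then $x^{(t)}_{j,J+1}\le2x^{(t)}_{j,J}$ and $X_j^{(t)}\le R^{-10}h_t$.*

**Proof.** The first bound follows from Lemma 1(a) and (7). The second follows from Lemma 3. ◀

▶ **Lemma 5.** *If $G_j$ is dormant at time $t$ and $h_t\le H_1$, then $X_j^{(t)}\le R^{12}/M$.*

**Proof.** Each heavy variable has value at most $h_t$. By (6), its growth factor is at most $2kH_1\le R^4$. Lemma 1 then gives $g^{(t)}_{j,v}\le g^{(t)}_{j,0}\le R^8$ for all $v$. Multiplying by the bound on $X_j^{(0)}$ in (6) finishes the proof. ◀

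The next lemma limits how many decoys one iteration can expose, whatever the length of the step.

▶ **Lemma 6.** *Let $\sigma\in\{1,R^2\}$ and $u+\sigma\le J$. If $G_j$ is sorted from $u$ at time $t$ and $h_t\ge H_1/\sigma$, then $G_j$ is sorted from $u+\sigma$ at time $t+1$.*

**Proof.** Let $u+\sigma\le v\le J$. By Lemma 1(a) and (7), $x^{(t)}_{j,v}\le e^{-\sigma L/J}x^{(t)}_{j,u}$. Guard $(j,u)$ has value at most $h_t$, so guard $(j,v)$ has value at most $e^{-\sigma L/J}h_t$.

Put $w=40\sigma\ln R/H_1$. The choice of $q$ gives $\sigma L/J\ge w$. Also $w\le40\ln R/(kL)\le1$, so $1-e^{-\sigma L/J}\ge w/2$. Since $Z\ge e^{h_t}$, guard $(j,v)$ has weight at most
$$e^{-h_tw/2}\le e^{-20\ln R}=R^{-20}.$$
By (8), $a^{(t)}_{j,v}\le a^{(t)}_{j,v+1}$. ◀

We now show that groups can only leave dormancy in order, and that none leaves it at low height.

▶ **Lemma 7.** *Suppose that $G_j,\dots,G_k$ are dormant at time $t$, and that one of the following holds:*

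*(i) $j=0$ and $h_t\le H_0$;*

*(ii) $j\ge1$, $h_t\le H_1$ and $X_{j-1}^{(t)}\le R^{-7}$.*

*Then $G_j,\dots,G_k$ are dormant at time $t+1$.*

**Proof.** We drop the superscript $t$ and fix $l\ge j$. By Lemma 5, each guard of $G_l$ has value at most $WR^{12}/M\le1$. Its weight is thus at most $e/M\le R^{-20}$. By (8), $G_l$ remains sorted from $0$.

It remains to find a neighbor $D$ of $G_l$ with $a_D\le a_{l,0}$. By Lemma 5 and the hypothesis, every group with index at least $j-1$ has total value at most $R^{-7}$. Put $\xi=2R^{-7}$.

*Case $l\ge1$.* Let $D$ be a neighbor of $G_l$ of least value, and call this value $d$. Define
$$F=\frac{2e^d+\kappa Me^{\kappa d}}{Z}.$$
The variable $D$ has coefficient $1$ in two rows of value at most $d+\xi$. It has coefficient $\kappa$ in $M$ masks of value at most $\kappa d+\xi$, and it appears nowhere else. Hence $a_D\le e^\xi F$. Also $a_D\le1$.

Now consider the column of $(l,0)$. Its coefficients in the $U$ and $V$ rows of its neighbors sum to $2$, and these rows have value at least $d$. Its coefficients in their masks sum to $\kappa M$, and these rows have value at least $\kappa d$. Both statements also hold for $l=k$, because $V_k$ has coefficient $2$ and $\theta_k=1$. Therefore
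$$a_{l,0}\ge F+\eta\ge e^{-\xi}a_D+\eta\ge a_D-\xi+\eta\ge a_D.$$

*Case $l=0$.* Here (i) holds, so $d_1\le kL$. In $A$, the columns of $(0,0)$ and $D_1$ agree on $U_1$ and on mask $1$. The only other row that contains $D_1$ is $V_1$. Comparing it with the $M$ copies of mask $1$ bounds its weight by
$$\frac{e^{d_1+\xi}}{Me^{\kappa d_1}}=\frac{e^{\xi+d_1/(2k+1)}}{M}\le\frac{2e^{L/2}}{M}=\frac2{\sqrt M}\le\eta.$$
The bias of $(0,0)$ is $\eta$, so $a_{0,0}\ge a_{D_1}$. ◀

It follows that the delays of the individual groups add up. We state this for a general delay, which will be used again in Section 4.

▶ **Lemma 8.** *Let $p$ be a positive integer with $kp\le J$. Suppose the run has the following property:*

*(∗) If $G_j$ is dormant at time $t$ and $h_t>H_0$, then $X_j^{(t')}\le R^{-7}$ whenever $t\le t'<t+p$ and $h_{t'}\le H_1$.*

*Then no non-negative combination of $x^{(0)},\dots,x^{(kp)}$ is a solution.*

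**Proof.** Let $t_0\le t_1$ be the first times at which the height exceeds $H_0$ and $H_1$ respectively. Either may be infinite.

We first claim that $G_k$ is dormant at every time $t\le\min\{t_1,kp\}$. By Lemma 7(i), all groups are dormant at every time $t\le t_0$. This proves the claim if $t_0=\infty$.

Otherwise, let $0\le j<k$ and suppose that $G_j,\dots,G_k$ are dormant at time $t_0+jp$. By (∗), we have $X_j^{(t)}\le R^{-7}$ whenever
$$t_0+jp\le t<\min\{t_1,\ t_0+(j+1)p\}.$$
Apply Lemma 7(ii), with index $j+1$, at these times in turn. It shows that $G_{j+1},\dots,G_k$ stay dormant up to and including time $\min\{t_1,t_0+(j+1)p\}$. Induction on $j$ proves the claim.

If $t_1<kp$, then $G_k$ is sorted from $0$ at time $t_1$. Lemma 6 with $\sigma=1$ shows that it is sorted from $t-t_1\le J$ at each time $t$ with $t_1\le t\le kp$.

So in all cases $G_k$ is sorted from $J$ at every time $t\le kp$. By Lemma 4, each of these iterates satisfies $x_{k,J+1}\le2x_{k,J}$. This inequality is preserved by non-negative combinations, and Lemma 3 finishes the proof. ◀

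▶ **Theorem 9.** *Let $0<\epsilon\le10^{-3}$, and let $M\ge\epsilon^{-400}$ be an integer. The packing instance $\mathcal I(\epsilon,M)$ is feasible and has $M\le m,n\le M^3$. For every ordered run on it, no non-negative combination of $x^{(0)},\dots,x^{(T)}$ is a solution, where*
$$T=kq\ \ge\ \frac{\ln^2M}{10^6\,\epsilon^2\,\ln\lceil\epsilon^{-1}\ln M\rceil}.$$

**Proof.** Feasibility and size follow from Lemma 2 and (5). We apply Lemma 8 with $p=q$, which satisfies $kq\le J$.

To verify (∗), let $G_j$ be dormant at time $t$ with $h_t>H_0=H_1/R^2$. Lemma 6 with $\sigma=R^2$ shows that $G_j$ is sorted from $sR^2\le J$ at time $t+s$, for every $0\le s\le q$. If $h_{t+s}\le H_1$, then Lemma 4 gives $X_j^{(t+s)}\le R^{-10}H_1\le R^{-7}$.

The numerical bound follows from $k\ge1/(110\epsilon)$ and $q\ge kL^2/(80\ln R)$. ◀

## 4 Bounded Steps and Phases

A run is *$\gamma$-bounded* if $x^{(t+1)}\le(1+\gamma)x^{(t)}$ for all $t$. We keep the assumptions of Theorem 9 on $\epsilon$ and $M$.

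▶ **Theorem 10.** *Let $\epsilon^2/L^2\le\gamma\le1$. No $\gamma$-bounded ordered run on $\mathcal I(\epsilon,M)$ reaches a solution within*
$$k\Big\lfloor\frac L{2\gamma}\Big\rfloor=\Omega\Big(\frac{\log n}{\epsilon\gamma}\Big)$$
*iterations.*

**Proof.** Take $p=\lfloor L/(2\gamma)\rfloor$ in Lemma 8. Then $kp\le kLR^2\le J$. For $t$ and $t'$ as in (∗), we have $h_t\le h_{t'}\le H_1$. Lemma 5 now gives
$$X_j^{(t')}\le(1+\gamma)^p\,\frac{R^{12}}M\le\frac{R^{12}}{\sqrt M}\le R^{-7}.\qquad ◀$$

We next add phases. The following definition is a basic form of the scheme behind [10, 14, 15]. The published algorithms differ from it in details, such as rescaling the step in each iteration. We claim Theorem 11 only for the scheme defined here.

▶ **Definition 3.** A run is *phased* if there are thresholds $\lambda_t$, with $0<\lambda_0\le2c\,\mathbf 1^Ty^{(0)}$, that obey the following rules. Variable $i$ may change in iteration $t$ only if $(P^Ty^{(t)})_i\le\lambda_t$. If some variable satisfies this inequality, then $\lambda_{t+1}=\lambda_t$. Otherwise $\lambda_{t+1}=(1+\epsilon)\lambda_t$.

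We extend the instance by $I=\lfloor kL/(30\epsilon)\rfloor$ *timer* variables $z_1,\dots,z_I$. Each has one copy and bias $0$. For each timer we add to $A$ a private row $w_iz_i$, where $w_i=M^3(1+\epsilon)^{3i}$. These coefficients are as large as $\exp(\Theta(\log n/\epsilon))$. As before, $P=A+\mathbf 1\beta^T$. Call the result $\mathcal I^+(\epsilon,M)$.

Since $I\le R^2$, the bounds (5)–(8) still hold. In the proof of Lemma 3, $|x|$ gains at most $R^2h/M^3$, so it is still at most $(k+1/4)h$. The proofs of Lemma 2 and Lemmas 4–7 are unchanged.

▶ **Theorem 11.** *Let $0<\gamma\le1$. Every phased, $\gamma$-bounded ordered run on the feasible instance $\mathcal I^+(\epsilon,M)$ needs at least*
$$\frac{IL}\gamma=\Omega\Big(\frac{\log^2n}{\epsilon^2\gamma}\Big)$$
*iterations to reach a solution.*

**Proof.** Let $t_0$ be the first time at which the height exceeds $H_0$. We have $t_0\ge1$ because $h_0\le1$. By Lemmas 7(i), 4 and 3, no iterate up to time $t_0$ is a solution. We may assume that $t_0$ is finite.

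Take a row of value greater than $H_0$ at time $t_0$. At time $t_0-1$ its value was in $[H_0/2,H_0]$, so it contains a variable that was increased in that iteration. Non-zero entries of $A$ are at least $1/(4k)$, and $k\ge10$. Therefore
$$\lambda_{t_0-1}\ge\frac{e^{kL/2}}{4k}>2M^3e^{kL/10}\ge(1+\epsilon)^2w_I.$$
On the other hand, $\lambda_0\le2en\le M^3$.

Fix $i$. The threshold takes some value in $\big((1+\epsilon)w_i,\ (1+\epsilon)^2w_i\big]$, and it leaves that value in some iteration $t<t_0$. At that time timer $i$ is above the threshold, which means
$$w_i\exp\big(w_iz_i^{(t)}+\beta^Tx^{(t)}\big)>(1+\epsilon)w_i.$$
All groups are dormant at time $t$, so Lemma 5 gives $\beta^Tx^{(t)}\le\epsilon/4$. Hence $w_iz_i^{(t)}\ge\epsilon/2$.

Since $w_iz_i^{(0)}=1/m$, the timer has grown by a factor of at least $\epsilon m/2\ge M$. This takes at least $L/\gamma$ iterations. In each of them the threshold lies in $[w_i,(1+\epsilon)^2w_i]$, because the timer cannot change while the threshold is below $w_i$. These intervals are disjoint for different $i$, so $t_0\ge IL/\gamma$. ◀

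## Appendix A Matching Upper Bound

The tightness claims in Section 1.2 need the packing bound of [12] with explicit logarithms and a general step size. The correctness argument below is that of [12, Lemmas 3–5]. The iteration count uses the standard mirror descent potential, which was applied to packing in [3].

▶ **Lemma 12.** *Let $\epsilon\le10^{-3}$ and $0<\alpha\le1/K$. On a feasible packing instance, start at $x^{(0)}$ and repeat $x_i\leftarrow x_i(1+\alpha\Delta(r_i))$ while $\max Px<K$ and $c|x|<K$. This process stops at a solution after at most $1+\ln(mK)/(2\alpha\epsilon)$ iterations.*

**Proof.** Write $\Delta_i=\Delta(r_i)$. In one iteration, row $\rho$ increases by $s_\rho=\alpha\sum_iP_{\rho i}\Delta_ix_i\le1/2$. By Cauchy–Schwarz and $\alpha\max Px\le1$, we have $s_\rho^2\le\alpha\sum_iP_{\rho i}\Delta_i^2x_i$. Since $e^s\le1+s+s^2$ in this range, $\ln(\mathbf 1^Ty)$ increases by at most
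$$\alpha\sum_ia_i(1+\Delta_i)\Delta_ix_i\le c\,\alpha\sum_i\Delta_ix_i.$$
Here we used $r(3-r)/2\le1$ for $r\le1$. The right side is the increase in $c|x|$. So $\max Px\le c|x|+1+\ln n$ throughout. At termination $c|x|\ge K-1-\ln n\ge(1+\ln n)/\epsilon$, which gives (2).

To count iterations, let $\pi=cx^*$. By (1), $\pi$ is a probability vector and $\sum_i\pi_ir_i=a^Tx^*\le1-10\epsilon$. Since $\Delta_i\ge(1-\epsilon/50-r_i)/2$, we get $\sum_i\pi_i\Delta_i\ge4\epsilon$. Thus $\sum_i\pi_i\ln g_i$ gains at least $2\alpha\epsilon$ per iteration. It starts at $0$, and every $g_i$ is at most $mK$ while $\max Px<K$. ◀

## Appendix B Runs That Ignore the Order

▶ **Lemma 13.** *Let $\epsilon\le10^{-3}$. On every feasible packing instance there is a non-decreasing sequence that starts at $x^{(0)}$, increases only variables with $r_i\le1-\epsilon/50$, and reaches a solution in at most $1/(8\epsilon)$ steps.*

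**Proof.** Let $\pi=cx^*$, and let $x^*_S$ be $x^*$ with the coordinates outside $S$ set to zero. We maintain $x=x^{(0)}+Kx_S^*$, starting with $S=\emptyset$. Each step adds the set $B=\{i:r_i\le1-\epsilon/50\}$ to $S$.

Suppose $x$ is not a solution. Then $\max Px>c|x|\ge K\pi(S)$. The entropy of the normalized weights is at most $\ln n$, so $a^Tx\ge\max Px-\ln n$. Also $a^Tx^{(0)}\le1$. Hence
$$\sum_{i\in S}\pi_ir_i=a^Tx_S^*\ge\pi(S)-\frac{1+\ln n}K\ge\pi(S)-\epsilon.$$
Together with $\sum_i\pi_ir_i\le1-10\epsilon$, this gives $\sum_{i\notin S}\pi_i(1-r_i)\ge9\epsilon$. Variables outside $B$ contribute at most $\epsilon/50$ to this sum, so $\pi(B\setminus S)\ge8\epsilon$. Since $\pi(S)\le1$, there are at most $1/(8\epsilon)$ steps. ◀
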